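# First-Fit for Fixed Order Scheduling with Non-Decreasing Deadlines: The Ratio Is Exactly 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of meeting the deadlines of $n$ jobs, all available at time 0, on as few machines as possible when every machine has to respect a given job order. Berger, Rouhani and Schröder proved that first-fit is a 2-approximation for three monotone orders and suggested that this factor holds for every order. We show that for non-decreasing deadlines its ratio is exactly 4. We construct instances that fit on $m$ machines on which first-fit opens $4m-O(m/\log^2 m)$ machines, and we prove that for this order it never opens more than $4m$. The factor 2 already fails when the optimum is four. It is tight when the optimum is three, and for non-increasing deadlines.

## 1. Introduction

In machine minimization, every job has a processing time and a time window, and all jobs have to be completed within their windows on as few machines as possible. Cieliebak et al. [5] studied this problem under the name SRDM. It contains bin packing even when all jobs are released together, and Yu and Zhang [14] gave a 2-approximation for that case. If the deadlines are equal as well, the first-fit algorithm has ratio $17/10$ [6].

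A planner who assigns jobs to machines cannot always choose their sequence. A processor with static priorities, for instance, works through its tasks in an order that was set beforehand. Such fixed orders have been studied for completion time objectives [2, 11]. Berger, Rouhani and Schröder [1] introduced them into machine minimization with a common release time, a problem they denote by $P|r_j=r,p_j,d_j,\pi^*|m$.

They showed that first-fit is a 2-approximation if the order has non-increasing slacks, non-decreasing slacks or non-increasing deadlines, and also if three machines suffice. They gave a tight example for the two slack orders and suggested that the factor 2 holds in general. For the fourth monotone order, non-decreasing deadlines, they mention only a factor that depends on the last job.

This remaining order is the earliest-deadline rule. Any set of jobs that one machine can complete on time can be completed in this order [7], so first-fit with non-decreasing deadlines is also a natural heuristic when no order is imposed. Its counterpart for recurring real-time tasks is deadline-monotonic partitioning. Chen et al. [3] bounded the asymptotic ratio of that algorithm by $2/(1-\gamma)$, where $\gamma<1$ is the largest task density. In our setting the density corresponds to $p_j/d_j$, so a bound of this form gives no constant.

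A related question is how many colors first-fit needs on an interval graph of clique number $\omega$ whose vertices arrive in arbitrary order. Witsenhausen [12] and Chrobak and Ślusarek [4] showed that the ratio to $\omega$ is at least 4, and Kierstead, Smith and Trotter [8] raised this to 5. The column construction of Pemmaraju, Raman and Varadarajan [10] gives an upper bound of 10, later refined to 8 (see [9]). These results do not settle the scheduling question. Their lower bounds are free to choose the arrival order, and their upper bounds concern objects whose positions in time are fixed.

In this paper, we determine the ratio of first-fit in the cases for which [1] leaves it open, apart from unrestricted instances.

| Class of instances | Result in [1] | This paper |
|---|---|---|
| Non-decreasing deadlines | no constant bound | ratio exactly 4 |
| Non-increasing deadlines | ratio at most 2 | 2 is tight |
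| Optimum three | at most 6 machines | 6 is attained |
| Optimum four | at most 8 suggested | 9 is attained |

Our lower bound of 4 is a one-sided version of the recursive constructions of [4, 12], as presented in [8]. Our upper bound takes from [10] the idea of discarding candidate points one machine at a time. It replaces columns by weighted averages of unavoidable work, which lets us handle jobs that an optimal schedule runs at other times than first-fit does. All our lower bounds concern first-fit, and not the approximability of the problem.

Section 2 fixes the notation. Section 3 proves the two bounds for non-decreasing deadlines and states the remaining results, which are proved in Appendix A. Section 4 lists open questions.

## 2. Preliminaries

We follow the notation of [1]. An instance $I$ is a list of jobs $1,\ldots,n$, possibly empty. Job $j$ is a pair $(p_j,d_j)$ of positive integers with $p_j\le d_j$, and its *slack* is $\lambda_j=d_j-p_j$. A machine processes its jobs in list order, from time 0 and without idle time. Its *load* is the total processing time of its jobs. Thus job $j$ can be appended to a machine exactly when the current load is at most $\lambda_j$.

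A schedule is *feasible* if all deadlines are met, and $OPT(I)$ is the least number of machines in a feasible schedule. We call $I$ *deadline-ordered* if $d_1\le\cdots\le d_n$.

*First-fit* (FF) goes through the list and appends each job to the lowest-indexed machine on which it fits. We write $\tau(j)$ for that machine, $J_i$ for the set of jobs with $\tau(j)=i$, and $FF(I)$ for the number of machines used. The ratio of FF on a class of instances is the supremum of $FF(I)/OPT(I)$ over its nonempty members.

In a feasible schedule, job $j$ starts no later than $\lambda_j$. For every real $t>0$, it is therefore processed for at least
$$w_j(t)=\min\{p_j,\max\{0,t-\lambda_j\}\}$$
time units during $[0,t]$. For each machine $i$ of FF, let $u_i(t)=\frac1t\sum_{j\in J_i}w_j(t)$. An optimal schedule performs at most $t\cdot OPT(I)$ units of work during $[0,t]$, so
$$\sum_{i=1}^{FF(I)}u_i(t)\le OPT(I)\qquad\text{for all }t>0. \tag{1}$$

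## 3. Analysis of Approximation Factors

We begin with an operation that extends a deadline-ordered instance so that FF opens more machines while a competing schedule does not. We then prove the upper bound of 4, and iterate the operation to show that this bound is tight.

Let $0\le h\le m$ and $0\le a\le c$ be integers. A deadline-ordered instance $I$ has *profile* $(m,h,a,c)$ if $FF(I)=c$ and there is an integer *threshold* $x\ge0$ such that

- in the FF schedule, machines $a+1,\ldots,c$ have load greater than $x$, and
- in some feasible schedule on $m$ machines, at least $h$ machines have load at most $x$. Empty machines are allowed.

A profile remains valid when $h$ is decreased.

**Lemma 1.** *Let $I$ have profile $(m,h,a,c)$, and let $I'$ be a deadline-ordered instance with $OPT(I')\le m-h$ and $FF(I')=a$. Then there is an instance with profile $(m,\,m-h,\,c,\,c+h)$.*

**Proof.** Let $x$ be the threshold of $I$, and let $T$ be the maximum of $1$, $x$ and the deadlines in $I$. Append to $I$ a copy of $I'$ in which each job $(p,d)$ is replaced by $(2Tp,\,2Td+T)$. Let $T'$ be the maximum of $T$ and all deadlines so far, and append $h$ final jobs $(T'+1,\,T'+1+x)$. The result is deadline-ordered.

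Every load $L$ in a feasible schedule of $I$ satisfies $0\le L\le T$. For such $L$ and integers $y,d$,
$$L+2Ty\le 2Td+T\iff y\le d.$$
Hence a set of copied jobs is feasible on a machine exactly when the corresponding jobs of $I'$ are feasible on an empty machine.

It follows that FF assigns the copy as it assigns $I'$. This raises the loads of machines $1,\ldots,a$ to at least $2T>x$, so now all $c$ open machines have load greater than $x$. The final jobs have slack $x$ and processing time $T'+1>x$. They open machines $c+1,\ldots,c+h$, each with load $T'+1$.

In the schedule from the profile of $I$, choose $h$ machines of load at most $x$ and give each of them one final job. Place the copy of $I'$ feasibly on the other $m-h$ machines, whose loads then are at most $T'$. This gives the required profile with threshold $T'$. ∎

**Instance 1.** The single job $(1,1)$ has profile $(2,1,0,1)$ with threshold 0. Lemma 1 with $I'$ empty gives profile $(2,1,1,2)$. A second application, with $I'$ consisting of the job $(1,1)$, gives the list
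$$(1,1),\ (2,2),\ (4,6),\ (7,8).$$
FF opens three machines. Two suffice, one for the first and last job and one for the other two.

### 3.1. Non-Decreasing Deadlines

In view of (1), we look for a time at which the functions $u_i$ have mean at least $1/4$. Many of them may vanish at any given time, so we work with weighted averages over several times and adjust the weights machine by machine.

**Theorem 1.** *Every deadline-ordered instance $I$ satisfies $FF(I)\le 4\,OPT(I)$.*

**Proof.** Let $F=FF(I)$, and assume $F\ge2$. Call job $j$ *long* if $2\lambda_j\le d_j$, and *short* otherwise. For a long job $j$ and $t>0$, define
$$v_j(t)=\begin{cases}1-\lambda_j/t&\text{if }t\ge2\lambda_j,\\0&\text{otherwise.}\end{cases}$$
Then
$$v_j(t)\ge\tfrac12\ \text{ for }t\ge2\lambda_j,\qquad u_{\tau(j)}(t)\ge v_j(t)\ \text{ for }t\le d_j. \tag{2}$$

Let $j$ be any job and let $i<\tau(j)$. Machine $i$ had load greater than $\lambda_j$ when it rejected $j$. We call the last job $b$ on it at that moment the *blocker* of $j$ on machine $i$. Since $I$ is deadline-ordered, all jobs that make up this load have deadline at most $d_b$. Therefore
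$$d_b\le d_j\qquad\text{and}\qquad u_i(t)>\lambda_j/t\ \text{ for all }t\ge d_b. \tag{3}$$

Define
$$\sigma_i(t)=4\bigl(u_1(t)+\cdots+u_i(t)\bigr)-(i-1).$$
If $j$ is short, then (3) gives $u_i(d_j)>1/2$ for all $i<\tau(j)$. Consequently,
$$\sigma_i(d_j)\ge0\qquad\text{for every short job }j\text{ and every }i\le\tau(j). \tag{4}$$

A *probe* is a pair $(t,\theta)$ of a time $t>0$ and a weight $0<\theta\le1$. It is *full* if $\theta=1$. A *probe sequence* $P$ is a finite list of probes $(t_1,\theta_1),(t_2,\theta_2),\ldots$ with non-decreasing times. The *running averages* of a function $f$ along $P$ are
$$A_0[f]=0,\qquad A_k[f]=(1-\theta_k)A_{k-1}[f]+\theta_kf(t_k).$$
Thus $A_k[f]$ is a combination of $f(t_1),\ldots,f(t_k)$ whose coefficients are non-negative, do not depend on $f$, and sum to at most 1.

We say that $P$ *covers* a short job $j$ if it contains the probe $(d_j,1)$. It covers a long job $j$ if $A_k[v_j]\ge1/2$ for some $k$ with $t_k\le d_j$. By (2),
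$$\text{a long job }j\text{ is covered whenever there is a full probe with time in }[2\lambda_j,d_j]. \tag{5}$$

We show by induction on $i=1,\ldots,F-1$ that there is a probe sequence with the following two properties.

**(a)** $A_k[\sigma_i]\ge0$ for all $k$.

**(b)** Every job $j$ with $\tau(j)>i$ is covered.

**Base Case:** Take the probes $(d_1,1),\ldots,(d_n,1)$. They cover every job, and $\sigma_1=4u_1\ge0$.

**Induction Hypothesis:** Let $i\ge2$, and let $P$ satisfy (a) and (b) for $i-1$.

**Induction Step:** We first refine $P$ and then remove some of its probes.

**Claim 1.** *We may assume that every long job $j$ with $\tau(j)\ge i$ has an index $k(j)$ such that*
$$2\lambda_j\le t_{k(j)}\le d_j,\qquad A_{k(j)}[v_j]=\tfrac12,\qquad A_k[v_j]\le\tfrac12\ \text{ for all }k\le k(j).$$

*Proof.* Let $k$ be the first index with $A_k[v_j]\ge1/2$. We have $t_k\le d_j$ because $j$ is covered, and $t_k\ge2\lambda_j$ because $v_j$ vanishes at earlier times. If $A_k[v_j]=1/2$, set $k(j)=k$.

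Otherwise, choose $\alpha\in(0,\theta_k)$ with $(1-\alpha)A_{k-1}[v_j]+\alpha v_j(t_k)=1/2$, and define $\beta$ by $(1-\alpha)(1-\beta)=1-\theta_k$. Replace probe $k$ by the two probes $(t_k,\alpha),(t_k,\beta)$, and let $k(j)$ be the index of the first. If the old probe was full, so is the second.

For every function $f$, this replacement keeps all old running averages and inserts one new value, which lies between $A_{k-1}[f]$ and $A_k[f]$. It therefore preserves (a), (b) and the claimed property of the jobs treated earlier. We treat the long jobs one after another. ∎

Call an index $k$ *good* if $A_k[\sigma_i]\ge0$, and *bad* otherwise. Index 0 is good. Obtain $P'$ from $P$ by deleting every bad probe and making every good probe with a bad predecessor full. The remaining probes keep their indices, and $A'_k$ denotes the running averages along $P'$.

**Claim 2.** *$P'$ satisfies (a) for $i$.*

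*Proof.* We show $A'_k[\sigma_i]\ge A_k[\sigma_i]$ for the good indices $k$ in increasing order. This holds for $k=0$. If $k-1$ is good, then probe $k$ keeps its weight, and the inequality follows from the one for $k-1$.

If $k-1$ is bad, then $A_{k-1}[\sigma_i]<0\le A_k[\sigma_i]$. As $A_k[\sigma_i]$ is a convex combination of $A_{k-1}[\sigma_i]$ and $\sigma_i(t_k)$, we get $A'_k[\sigma_i]=\sigma_i(t_k)\ge A_k[\sigma_i]$. ∎

**Claim 3.** *$P'$ satisfies (b) for $i$.*

*Proof.* If $j$ is short and $\tau(j)\ge i$, then the running average of $\sigma_i$ at the probe $(d_j,1)$ equals $\sigma_i(d_j)$. By (4), this probe is good, so it belongs to $P'$.

Now let $j$ be long with $\tau(j)>i$, and let $b$ be its blocker on machine $i$. Note that $P$ covers $b$.

***Case (I): $b$ is short and $d_b\ge2\lambda_j$.*** We have just seen that $P'$ contains $(d_b,1)$. By (3) and (5), it covers $j$.

***Case (II): $b$ is long, or $b$ is short and $d_b<2\lambda_j$.*** Let $\ell=k(b)$ if $b$ is long, and let $\ell$ be the index of a probe $(d_b,1)$ otherwise. Then
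$$t_\ell\le d_b\le d_j\qquad\text{and}\qquad A_\ell[u_i]\ge\tfrac12. \tag{6}$$
For long $b$, the last inequality follows from (2), since $A_\ell[u_i]\ge A_\ell[v_b]=1/2$. For short $b$, it follows from (3), since $A_\ell[u_i]=u_i(d_b)>\lambda_j/d_b>1/2$.

Next we verify that
$$2u_i(t)+v_j(t)\ge1\qquad\text{for all }t\ge t_\ell. \tag{7}$$

- If $t<d_b$, then $b$ is long and $t\ge t_\ell\ge2\lambda_b$. So $u_i(t)\ge1/2$ by (2).
- If $t\ge d_b$ and $t<2\lambda_j$, then $u_i(t)>\lambda_j/t>1/2$ by (3).
- If $t\ge d_b$ and $t\ge2\lambda_j$, then $u_i(t)+v_j(t)>\lambda_j/t+1-\lambda_j/t=1$ by (3).

By (6) and (7), $2A_k[u_i]+A_k[v_j]\ge1$ for all $k\ge\ell$. Claim 1 then gives $A_k[u_i]\ge1/4$ whenever $\ell\le k\le k(j)$. Moreover, $\sigma_i=\sigma_{i-1}+4u_i-1$, so the induction hypothesis gives $A_k[\sigma_i]\ge4A_k[u_i]-1$ for every $k$. Hence
$$\ell\text{ is good, and so is every index }k\text{ with }\ell\le k\le k(j). \tag{8}$$

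Let $Z$ be the set of probe indices $k\le k(j)$ with $t_k\ge2\lambda_j$. These indices are consecutive, the last is $k(j)$, and their times lie in $[2\lambda_j,d_j]$.

Suppose that some $k\in Z$ is bad. By (8), $k<\ell$, and the first good index $k'>k$ satisfies $k'\le\ell$. Probe $k'$ is full in $P'$, and $2\lambda_j\le t_k\le t_{k'}\le t_\ell\le d_j$. So $j$ is covered by (5).

Suppose instead that all indices in $Z$ are good. If one of these probes is full in $P'$, then (5) applies again. Otherwise they all keep their weights. Since $v_j$ vanishes at all probes before $Z$, we get $A'_{k(j)}[v_j]=A_{k(j)}[v_j]=1/2$, and $j$ is covered. ∎

This completes the induction. Take the probe sequence for $i=F-1$ and a job $j$ with $\tau(j)=F$. If $j$ is short, then $u_i(d_j)>1/2$ for all $i<F$. By (1), $OPT(I)>(F-1)/2$, and so $F\le2\,OPT(I)$.

If $j$ is long, then (b) and (2) give an index $k$ with $A_k[u_F]\ge1/2$. Together with (a), this yields $A_k[\sigma_{F-1}+4u_F]\ge2$. The coefficients of $A_k$ are non-negative and sum to at most 1, so some time $t$ satisfies
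$$2\le\sigma_{F-1}(t)+4u_F(t)=4\sum_{i=1}^Fu_i(t)-(F-2).$$
By (1), $F\le4\,OPT(I)$. ∎

### 3.2. Tightness for Non-Decreasing Deadlines

We now apply Lemma 1 repeatedly. In each application, the final jobs are rejected by two groups of machines: those opened in the previous application, and those filled by a recursively constructed instance. The numbers of final jobs come from the recurrence $y_{k+1}=\rho(y_k-y_{k-1})$, whose solutions oscillate for $0<\rho<4$. A recurrence of this kind also underlies Woeginger's lower bound for online interval selection [13].

**Theorem 2.** *For every sufficiently large $m$, there is a deadline-ordered instance $I$ with $OPT(I)\le m$ and $FF(I)\ge4m-O(m/\log^2m)$. Hence the ratio of first-fit for non-decreasing deadlines is exactly 4.*

**Proof.** Fix an integer $N\ge4$, and let $s=N-2$ and $\rho=4-44/N^2$.

**Claim 4.** *There are positive integers $h_1,\ldots,h_s$ with sum at most $N^32^N$ such that, with $h_{s+1}=0$,*
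$$h_1+\cdots+h_{k+1}\ge\rho h_k\qquad\text{for }k=1,\ldots,s.$$

*Proof.* Let $\varphi=\pi/N$, $q=2\cos\varphi$ and $y_k=N^3q^k\sin(k\varphi)$. Then $1\le q\le2$ and $y_0=y_N=0$. The identity $\sin((k+1)\varphi)=q\sin(k\varphi)-\sin((k-1)\varphi)$ gives
$$y_{k+1}=q^2(y_k-y_{k-1}).$$
Put $h_k=\lceil y_{k+1}\rceil$ for $k=1,\ldots,s+1$. Then $h_{s+1}=0$, and $h_k\le N^32^{k+1}$ gives the bound on the sum.

For $1\le k\le s$ we have $y_{k+1}\ge N^3\sin\varphi\ge N^2$. So $h_k\ge N^2$ and $y_{k+1}\ge h_k-1\ge(1-N^{-2})h_k$. Also, $q^2=4(1-\sin^2\varphi)\ge4(1-10/N^2)$. Summing the recurrence, we obtain
$$h_1+\cdots+h_{k+1}\ge y_2+\cdots+y_{k+2}=q^2y_{k+1}\ge4\Bigl(1-\frac{11}{N^2}\Bigr)h_k=\rho h_k.\qquad∎$$

Let $B=h_1+\cdots+h_s$. We prove the following by induction on the integer $c\ge0$: for every integer $m$ with $c\le\rho(m-B)$, there is a deadline-ordered instance $I$ with $OPT(I)\le m$ and $FF(I)=c$. Note that the condition implies $m\ge B$.

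**Base Case:** If $c\le B$, take $c$ jobs $(1,1)$. Then $FF(I)=OPT(I)=c\le m$.

**Induction Hypothesis:** Let $c>B$, and suppose that the statement holds for all smaller values.

**Induction Step:** Put $c_k=c-(h_1+\cdots+h_k)$ for $k=0,\ldots,s+1$, so that $c_0=c$ and $c_{s+1}=c_s>0$. For $k=1,\ldots,s$, we have $c_{k+1}<c$, and Claim 4 gives
$$c_{k+1}\le c-\rho h_k\le\rho(m-h_k-B).$$
So there is a deadline-ordered instance $I_k$ with $OPT(I_k)\le m-h_k$ and $FF(I_k)=c_{k+1}$.

The instance $I_s$ has profile $(m,h_s,c_{s+1},c_s)$ with threshold 0. Indeed, $h_s$ of the $m$ machines can stay empty, and the condition on the loads of FF is vacuous.

Now proceed through $k=s,s-1,\ldots,1$. Given an instance with profile $(m,h_k,c_{k+1},c_k)$, Lemma 1 with $I'=I_k$ produces one with profile
$$(m,\ m-h_k,\ c_k,\ c_{k-1}).$$
If $k>1$, then $h_{k-1}\le B-h_k\le m-h_k$. The new instance thus has profile $(m,h_{k-1},c_k,c_{k-1})$, and we can continue. After the step $k=1$, we have an instance that fits on $m$ machines and on which FF opens $c_0=c$ machines. This completes the induction.

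For every $m\ge N^32^N$, we therefore have a deadline-ordered instance with $OPT(I)\le m$ and
$$FF(I)=\Bigl\lfloor\Bigl(4-\frac{44}{N^2}\Bigr)\bigl(m-N^32^N\bigr)\Bigr\rfloor.$$
Choosing $N=\lfloor\frac12\log_2m\rfloor$ gives the stated bound. Together with Theorem 1, it shows that the ratio is 4. ∎

Since $m$ grows in Theorem 2, no factor below 4 becomes valid by allowing an additive constant.

### 3.3. Other Cases

The following three results are proved in Appendix A. The first shows that the guarantee $FF(I)\le2\,OPT(I)$ for $OPT(I)\le3$ [1, Theorem 6] can be neither lowered nor extended to four machines.

**Theorem 3.** *There is a deadline-ordered instance with $OPT(I)=3$ and $FF(I)=6$, and one with $OPT(I)=4$ and $FF(I)=9$.*

The second shows that the factor 2 for non-increasing deadlines [1, Theorem 4] is tight.

**Theorem 4.** *For every $m\ge1$, there is an instance with non-increasing deadlines, $OPT(I)\le m$ and $FF(I)=2m-1$.*

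The third transfers our bounds to interval coloring. Recall that the ratio for arbitrary arrival orders is at least 5 [8].

**Theorem 5.** *If half-open intervals arrive in non-decreasing order of their right endpoints and no point lies in more than $\omega$ of them, then first-fit colors them with at most $4\omega$ colors. The constant 4 cannot be lowered.*

## 4. Conclusion

We showed that first-fit has ratio exactly 4 for non-decreasing deadlines. Together with [1] and Theorem 4, this determines its ratio for all four orders that are monotone in slack or deadline, the other three having ratio 2. We also showed that four is the smallest optimum at which the factor 2 fails.

Two questions remain. We have no upper bound that matches the term $m/\log^2m$ in Theorem 2. We also do not know the ratio of first-fit for orders that are monotone in the processing times, where inequality (3) can fail.

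## Appendix A. Other Cases

### A.1. A Limited Number of Machines

**Proof of Theorem 3.** *Three machines.* Take eight jobs with deadline 14 and processing times
$$1,\ 1,\ 4,\ 4,\ 5,\ 5,\ 5,\ 5,$$
in this order. FF produces the loads $10,10,10$. The feasible schedule $\{4,5\},\{4,5\},\{1,1,5,5\}$ has loads $9,9,12$. So the list has profile $(3,2,0,3)$ with threshold 9.

Lemma 1 with $I'$ empty gives profile $(3,1,3,5)$. A second application, with Instance 1 as $I'$, gives an instance $I^*$ with profile $(3,2,5,6)$. Thus $FF(I^*)=6$ and $OPT(I^*)\le3$. The first eight jobs have total processing time $30>2\cdot14$, so $OPT(I^*)=3$.

*Four machines.* Take the same eight jobs, followed by two jobs $(7,14)$ and two jobs $(14,23)$. FF produces the loads $10,10,10,14,14,14$. The schedule
$$\{1,5,7\},\quad\{1,5,7\},\quad\{4,5,14\},\quad\{4,5,14\}$$
is feasible and has loads $13,13,23,23$. So the list has profile $(4,2,3,6)$ with threshold 13.

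Lemma 1 with Instance 1 as $I'$ gives profile $(4,2,6,8)$, and hence profile $(4,1,6,8)$. A second application, with $I'=I^*$, gives profile $(4,3,8,9)$. The resulting instance fits on four machines, and FF opens nine. Its first ten jobs have deadline 14 and total processing time $44>3\cdot14$, so its optimum is four. ∎

### A.2. Non-Increasing Deadlines

**Proof of Theorem 4.** Let $\Delta_i=m\cdot3^{m-i}$ for $i=1,\ldots,m$. For $i=1,\ldots,m-1$, stage $i$ consists of the jobs
$$e_i=(\Delta_{i+1},\ \Delta_i),\qquad f_i=(i,\ \Delta_i),\qquad g_i=(2\Delta_{i+1}-i+1,\ \Delta_i),$$
in this order. Stage $m$ consists of the single job $g_m=(1,\Delta_m)=(1,m)$. We list the stages in increasing order, so the deadlines are non-increasing.

We claim that before stage $i$, FF has opened $2(i-1)$ machines, each of load at least $\Delta_i$. This holds for $i=1$. If it holds for some $i<m$, then no job of stage $i$ fits on these machines. Job $e_i$ opens a machine and $f_i$ joins it. Job $g_i$ would finish there at time $3\Delta_{i+1}+1=\Delta_i+1$, so it opens another. Both new loads are at least $\Delta_{i+1}$, because $i<m\le\Delta_{i+1}$. This proves the claim. By the claim for $i=m$, job $g_m$ opens machine $2m-1$.

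For a schedule on $m$ machines, put $e_i$ and $g_i$ on machine $i$ and $f_i$ on machine $i+1$ for each $i<m$, and put $g_m$ on machine $m$. Every machine $i$ then has load exactly $\Delta_i$, and all its jobs have deadline at least $\Delta_i$. ∎

### A.3. Intervals Ordered by Right Endpoints

**Proof of Theorem 5.** Replacing endpoints by their ranks, we may assume that all intervals are of the form $[\alpha,\beta)$ with integers $0\le\alpha<\beta$. Because of the arrival order, $[\alpha,\beta)$ can join a nonempty color class exactly when the last interval of that class has right endpoint at most $\alpha$.

For the upper bound, replace $[\alpha,\beta)$ by the job $(3^\beta-3^\alpha,\ 3^\beta)$, which has slack $3^\alpha$. This gives a deadline-ordered instance. A feasible machine that ends with this job has load in $(3^{\beta-1},3^\beta]$. The job of a later interval $[\alpha',\beta')$ therefore fits on it exactly when $\beta\le\alpha'$. So feasible schedules correspond to proper colorings, and FF acts identically on both. The intervals can be colored with $\omega$ colors, and Theorem 1 applies.

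For the lower bound, regard the colors as machines. Let the slack of an interval be its left endpoint, and let its deadline be its right endpoint. Let the load of a machine be the right endpoint of its last interval, or 0 if it is empty. The proof of Lemma 1 then goes through with two changes:

- The copy of $I'$ is its translate by $T$. It meets no interval of $I$, and all its right endpoints exceed $x$.
- The $h$ final jobs are copies of $[x,T'+1)$. They have slack $x$ and produce load $T'+1$.

The induction in the proof of Theorem 2 uses only Lemma 1 and its base case, for which we take $c$ copies of $[0,1)$. It yields $m$-colorable lists of intervals on which first-fit uses $4m-O(m/\log^2m)$ colors. ∎
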